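# A Short Convergence Proof for Kinship Relaxations of Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dabbene, Feng and Lagoa relax a robust convex program by means of optimal polynomial kinship functions, and state that the relaxed solutions tend to the unique robust solution as the degree grows. We give a short, self-contained proof. Optimality of the kinship function is used once, in a comparison with $(1+y)^\varrho$, and the rest is convexity and two passages to the limit. The uncertainty has a continuous positive density on a compact box. Two further conditions are made explicit: the bounded design set is closed, and the constraint is a nonzero polynomial at some robustly feasible point. Examples show that the statement is false if either is dropped.**

## I. Introduction

In this paper, we revisit the main asymptotic result of Dabbene, Feng and Lagoa [3, Theorem 3]. It concerns the robust program

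$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad f(x,q)\le 0\ \text{ for all } q\in\mathcal Q, \tag{1}$$

with $f$ convex in the design $x$ and polynomial in the uncertainty $q$. Given a density $\mu$ on $\mathcal Q$ and a level $\epsilon>0$, these authors replace (1) by

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad V(x,\varrho)\doteq\int_{\mathcal Q}\kappa_\varrho[f(x,q)]\,\mu(q)\,dq\le\epsilon, \tag{2}$$

where $\kappa_\varrho$ is the *optimal polynomial kinship function* of degree $\varrho$. A design feasible for (2) violates the original constraint with probability at most $\epsilon$. Their theorem says that, for fixed $\epsilon$, the solutions of (2) approach the unique solution of (1) as $\varrho\to\infty$.

In [3], the proof is deferred to the report [4]. The result reappears in the journal paper [6] and is invoked in [7]. We have not been able to consult the arguments in [4], [6], so we cannot compare with them line by line or exclude an overlap.

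Several ingredients have precedents. Convex bounds on violation probabilities are studied in [8]. Powers of an affine function of the constraint underlie the dilation integrals of [2]. Showing that cluster points are feasible, and comparing their cost with that of perturbed optimal points, is the standard pattern for penalty methods; see [1] for integral penalties in semi-infinite programming.

Here, the only facts needed about $\kappa_\varrho$ are two elementary inequalities. The resulting proof i) uses neither the structural lemma of [3] nor its semidefinite description of $\kappa_\varrho$; ii) needs no lower bound on the measure of violation sets; and iii) needs no strictly feasible point. It is entirely contained in Section III. Section IV and the Appendix serve only to show that the hypotheses cannot be dropped.

## II. Notation and Problem Formulation

### A. Notation

We write $y_+=\max\{y,0\}$, and call $x\in\mathcal X$ *robustly feasible* if it is feasible for (1). The following notions are from [3].

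*Definition 1 (Kinship functions):* A *kinship function* is a nonnegative, nondecreasing, convex function on $[-1,\infty)$ that takes the value $1$ at $0$. For $\varrho\ge1$, we let $\kappa_\varrho$ minimize $\int_{-1}^0p(y)\,dy$ over all kinship functions $p$ that are polynomials of degree at most $\varrho$.

A minimizer exists, since these polynomials form a nonempty compact subset of a finite-dimensional space.

### B. Problem Formulation

*Assumption 1 (Problem data):*

(i) $\mathcal X\subset\mathbb R^{n_x}$ is compact and convex;

(ii) $\mathcal Q\subset\mathbb R^d$ is a product of compact intervals of positive length, and $\mu$ is a continuous, strictly positive probability density on it;

(iii) $f:\mathcal X\times\mathcal Q\to[-1,\infty)$ is polynomial in $q$, and convex and lower semicontinuous in $x$.

*Assumption 2 (Nondegeneracy):* For some robustly feasible $\hat x$, the polynomial $f(\hat x,\cdot)$ is not identically zero.

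*Remark 1 (Relation to the hypotheses of [3]):* Lower semicontinuity follows from the existence of subgradients, which [3] assumes. That paper asks only that $\mathcal X$ be bounded and convex, but its theorem is false without closedness (Example 1).

It also asks that every $f(x,\cdot)$ have total degree $\sigma$. Taken literally, this excludes the zero polynomial, so Assumption 2 holds at the robust solution. If "at most $\sigma$" is meant, Assumption 2 is an additional condition. In that case the theorem is false without it, even when the relaxed solutions are assumed to exist (Example 3).

## III. Convergence of the relaxation

### A. Two Bounds on Optimal Kinship Functions

*Lemma 1:* For every $\varrho\ge1$,

$$\kappa_\varrho(-t)\le\frac1{(\varrho+1)t}\qquad\text{for } 0<t\le1, \tag{3}$$

$$\kappa_\varrho(y)\ge\frac{\varrho+1}{4}\,y_+\qquad\text{for } y\ge-1. \tag{4}$$

**Proof.** The polynomial $(1+y)^\varrho$ is a kinship function. Monotonicity and optimality of $\kappa_\varrho$ therefore give

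$$t\,\kappa_\varrho(-t)\le\int_{-1}^0\kappa_\varrho(y)\,dy\le\int_{-1}^0(1+y)^\varrho\,dy=\frac1{\varrho+1},$$

which is (3). Now take $t=2/(\varrho+1)$, so that $\kappa_\varrho(-t)\le1/2$. For $y>0$, convexity gives

$$\frac{\kappa_\varrho(y)-1}{y}\ge\frac{1-\kappa_\varrho(-t)}{t}\ge\frac{\varrho+1}{4}.$$

For $y\le0$, (4) is just nonnegativity. □

In words, a convex function with small area to the left of the point $(0,1)$ must be steep to the right of it.

### B. Passage to the Robust Problem

*Theorem 1:* Let Assumptions 1 and 2 hold, let $\epsilon>0$, and suppose that (1) has a unique solution $x^*$. Then (2) has a solution for all large $\varrho$, and any choice of solutions $x^*_\varrho$ satisfies

$$\lim_{\varrho\to\infty}x_\varrho^*=x^*.$$

**Proof.** For $0<\lambda\le1$, put $z_\lambda=(1-\lambda)x^*+\lambda\hat x$. A nonzero polynomial vanishes only on a null set, so convexity gives

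$$f(z_\lambda,q)\le\lambda f(\hat x,q)<0\quad\text{for almost every } q\in\mathcal Q.$$

For such $q$, the numbers $\kappa_\varrho[f(z_\lambda,q)]$ lie in $[0,1]$ and tend to $0$ by (3). By dominated convergence, $V(z_\lambda,\varrho)\to0$. Hence each $z_\lambda$ is feasible for (2) once $\varrho$ is large.

By Fatou's lemma, $V(\cdot,\varrho)$ is lower semicontinuous. The feasible set of (2) is thus compact, and $x^*_\varrho$ exists for large $\varrho$.

Let $\bar x\in\mathcal X$ be the limit of a subsequence of $(x^*_\varrho)$. Along this subsequence, Fatou's lemma and (4) give

$$\int_{\mathcal Q}f(\bar x,q)_+\,\mu(q)\,dq\le\liminf\int_{\mathcal Q}f(x^*_\varrho,q)_+\,\mu(q)\,dq\le\liminf\frac{4\epsilon}{\varrho+1}=0.$$

Since $f(\bar x,\cdot)$ is continuous and $\mu>0$ on the box $\mathcal Q$, the point $\bar x$ is robustly feasible.

Finally, $c^\top x^*_\varrho\le c^\top z_\lambda$ for each $\lambda$ and all large $\varrho$, so $c^\top\bar x\le c^\top z_\lambda$. Letting $\lambda\to0$ gives $c^\top\bar x\le c^\top x^*$, and uniqueness forces $\bar x=x^*$. A sequence in a compact set with only one cluster point converges to it. □

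## IV. Examples: the role of the assumptions

*Example 1 (A design set that is not closed):* Let $0<\epsilon<1$, let $q$ be uniform on $[0,1]$, and take

$$\mathcal X=\big((0,1]\times[-1,0]\big)\cup\{(0,0)\},\qquad f(x,q)=x_1-q,\qquad c^\top x=x_2-x_1.$$

The set $\mathcal X$ is bounded and convex, the origin is its only robustly feasible point, and Assumption 2 holds. The function $V$ depends only on $x_1$, is continuous, and is at most $1/(\varrho+1)$ at $x_1=0$. For $\varrho+1>1/\epsilon$, the solution of (2) is therefore of the form $(t_\varrho,-1)$ with $t_\varrho>0$. It does not approach the origin.

*Example 2 (Infeasible relaxations):* Let $\mathcal X=[-1,1]$ and $f(x,q)=x^2$. The unique robust solution is $0$, and Assumption 2 fails. Since $V\ge1$, problem (2) is infeasible for every $\varrho$ and every $\epsilon<1$.

*Example 3 (Solvable relaxations that miss the robust solution):* Let $q$ be uniform on $[-1,1]$. For $0<a<1$ and $S>0$, write $x=(t,r,s)$ and take

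$$\mathcal X=\big\{x\in[0,\tfrac12]^2\times[0,S]:\ t^2\le rs\big\},\qquad f(x,q)=t(q-a)+r,\qquad c^\top x=s.$$

Assumption 1 holds. Robust feasibility means $t=r=0$, so the origin is the unique solution of (1), and Assumption 2 fails.

*Proposition 1:* In Example 3, one can choose $a$, $S$ and $\epsilon\in(0,1)$ so that (2) is solvable for all large $\varrho$, with optimal values bounded away from $0$.

This counterexample, unlike Theorem 1, depends on the exact form of $\kappa_\varrho$. It is verified in the Appendix.

## V. Conclusions

Under Assumptions 1 and 2, convergence of the kinship relaxation to a unique robust solution follows from the area bound $\int_{-1}^0\kappa_\varrho\le1/(\varrho+1)$. Monotonicity turns this bound into feasibility of points near the robust solution, and convexity turns it into robust feasibility of every cluster point. Neither closedness of the design set nor nondegeneracy can be omitted.

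## Appendix: Proof of Proposition 1

The plan is to choose $\epsilon$ so that the relaxations are only barely feasible. The first step is a form of Chebyshev's classical quadrature argument; see [9, §7.72], and [5] for a related use in optimization.

**Step 1: the optimal polynomial.** Write $\varrho=2n+b$ with $n\ge1$ and $b\in\{0,1\}$, and put $M=(n+1)(n+1+b)$. The normalized Jacobi polynomial

$$P(u)=\frac{P_n^{(1,b)}(1-2u)}{n+1}=\sum_{k\ge0}(-u)^k\prod_{j=1}^k\frac{M-j(j+b)}{j(j+1)}$$

is orthogonal to all lower degrees for the weight $u(1-u)^b$ on $[0,1]$. Let $u_1\in(0,1)$ be its smallest zero, and set

$$R(u)=\frac{P(u)}{u-u_1},\qquad m_i=\int_0^1u^i(1-u)^bR(u)^2\,du.$$

The Jacobi differential equation and the formula for the Christoffel numbers [9, (4.2.1), (15.3.1)] read

$$\big[(1-u)^{b+1}(uP)'\big]'=-M(1-u)^bP,\qquad m_1=\frac1{Mu_1(1-u_1)}.$$

Integrating the first identity gives $\int_0^1(1-u)^bP\,du=1/M$. By orthogonality,

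$$m_1-u_1m_0=\int_0^1(1-u)^bPR\,du=\frac{R(0)}M=-\frac1{Mu_1}.$$

Let $p$ be a polynomial kinship function of degree at most $\varrho$, and put $w(u)=p''(-u)$. Taylor's formula at $-1$ and the condition $p(0)=1$ give

$$2\int_{-1}^0p\,dy-u_1=(2-u_1)p(-1)+(1-u_1)p'(-1)+\int_0^1(u-u_1)w(u)\,u\,du.$$

Evaluate the last integral by the Gauss rule (if $b=0$) or the Radau rule (if $b=1$) for the weight $u$. Its nodes are the zeros of $P$, together with $1$ if $b=1$. It has positive weights and is exact in degree $\varrho-1$.

The right-hand side is therefore nonnegative. It vanishes exactly when $p(-1)=p'(-1)=0$ and $w$ vanishes at every node other than $u_1$. Interior zeros of $w$ have even multiplicity, so this forces $w=(1-u)^bR^2/m_1$, which does define a kinship function. Hence

$$\kappa_\varrho''(-u)=Mu_1(1-u_1)(1-u)^bR(u)^2,\qquad\kappa_\varrho'(0)=\frac{m_0}{m_1}=\frac{2-u_1}{u_1}. \tag{5}$$

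**Step 2: rescaling.** For each $b$, the series

$$F(h,z)=\sum_{k\ge0}(-z)^k\prod_{j=1}^k\frac{1-hj(j+b)}{j(j+1)}$$

is analytic for $|hz|<1$, and equals $P(hz)$ when $h=1/M$. Moreover, $F(0,z)=J_1(2\sqrt z)/\sqrt z$, with $J_1$ the Bessel function, so the zeros of $F(0,\cdot)$ are positive and simple. The smallest, $\zeta_0$, continues to an analytic zero $\zeta=\zeta(h)$ of $F(h,\cdot)$. By Hurwitz's theorem, $u_1=h\zeta(h)$ for $h=1/M$ and large $\varrho$. Comparing coefficients gives

$$F_h(0,z)=\tfrac13z^2F_z(0,z)+\tfrac12(1+b)zF(0,z),$$

and so $\zeta'(0)=-\zeta_0^2/3$.

Define an analytic function $K(h,y)$ near $(0,0)$ by $K(h,0)=1$ and

$$K_y(h,0)=\frac{2-h\zeta}{\zeta},\qquad K_{yy}(h,y)=\zeta(1-h\zeta)(1+hy)^b\,\frac{F(h,-y)^2}{(y+\zeta)^2}.$$

We work in a neighborhood on which $K_y$ lies between two positive constants. By (5), $K(h,y)=\kappa_\varrho(hy)$ for $h=1/M$ and large $\varrho$. The function $K(0,\cdot)$ does not depend on $b$, and

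$$g(h)\doteq\frac{K_y(h,0)^2}{K_{yy}(h,0)}=\frac{(2-h\zeta)^2}{\zeta(1-h\zeta)}=\frac4{\zeta_0}+\frac43h+O(h^2).$$

**Step 3: the level $\epsilon$.** We have $\mathbb Eq=0$ and $\mathbb Eq^2=1/3$. By the implicit function theorem, for $(h,a)$ near $(0,0)$ the map $\tau\mapsto\mathbb E\,K(h,\tau(q-a))$ has an analytic critical point $\tau(h,a)$, with critical value $e(h,a)$, where

$$\tau(h,a)=3a\frac{K_y(h,0)}{K_{yy}(h,0)}+O(a^2),\qquad e(h,a)=1-\tfrac32a^2g(h)+O(a^3).$$

The remainders are analytic, so $e_h(0,a)=-2a^2+O(a^3)$. Fix $a>0$ so small that, for both values of $b$,

$$\tau(0,a)>0,\qquad0<e(0,a)<1,\qquad e_h(0,a)<0.$$

Set $\epsilon=e(0,a)$, which does not depend on $b$.

**Step 4: the relaxed problem.** Let $h=1/M$ and $\tau_h=\tau(h,a)$. Write $(t,r)=(h\tau,h\nu)$, and let $W(\tau,\nu)$ be the corresponding value of $V$. This function is convex, with $W(\tau_h,0)=e(h,a)$ and $W_\tau(\tau_h,0)=0$. By Steps 2 and 3, there is $L\ge1$ such that, for all large $\varrho$,

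$$h/L\le\epsilon-e(h,a)\le Lh,\qquad0<\tau_h\le L,\qquad h\kappa_\varrho'(0)\le L,$$

$$1/L\le W_\nu(\tau_h,\nu)\le L\quad\text{for }0\le\nu\le1/L.$$

Take $S=L^4$. For large $\varrho$, the point $(h\tau_h,\ h^2\tau_h^2/S,\ S)$ lies in $\mathcal X$ and satisfies

$$V\le e(h,a)+Lh\tau_h^2/S\le\epsilon.$$

By compactness, (2) has a solution.

Conversely, let $(h\tau,h\nu,s)$ be feasible for (2). The tangent planes of $W$ at $(\tau_h,0)$ and at $(0,0)$ give

$$\epsilon\ge e(h,a)+\nu/L,\qquad\epsilon\ge1+h\kappa_\varrho'(0)(\nu-a\tau)\ge1-L\tau.$$

Thus $\nu\le L^2h$ and $\tau\ge(1-\epsilon)/L$. The constraint $t^2\le rs$ now yields $s\ge(1-\epsilon)^2/L^4$. □
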